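# Steps, Kernels and Risk in Jump-Preserving Local Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many explicit jump-preserving smoothers compute each fitted value from a few sums of the raw observations. They work in steps, and the sums of one step determine the windows of the next. We find, up to logarithmic factors, the smallest risk that such a procedure can have. Suppose that a piecewise $C^2$ surface, whose $C^2$ jump curves meet at nonzero angles, is observed at $N$ uniform random points with Gaussian noise of a fixed, known level. Allow $k$ steps at each point, and let the sums of each step occupy $B$ bits, where $B$ lies between a power of $\log N$ and $N$. Then the minimax mean integrated squared error is

$$N^{-2/3}+(NB)^{-\frac23(1-4^{-k})}$$

up to powers of $\log N$. With polylogarithmically many sums, the best exponents for one, two and three steps are therefore $1/2$, $5/8$ and $21/32$, and about $\log_4\log N$ steps are necessary and sufficient for the unrestricted rate. The upper bound is attained by an explicit procedure that re-estimates the gradient direction in thinner and thinner ellipses. The lower bound allows arbitrary nonlinear summands and holds for every design. Equally spaced designs and growing noise levels are also treated. Procedures that smooth previously fitted values are outside the class studied.

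**Key Words:** Denoising; Edge direction; Gradient; Jump location curve; Local smoothing; Minimax rate; Round elimination; Steering kernel.

## 1 Introduction

A local average is badly biased when its window crosses a jump location curve (JLC). Jump-preserving smoothers therefore let the data choose the window. Qiu (2004) compares four quadrants around the given point. Gijbels *et al.* (2006) and Qiu (2009) first compute a gradient, cut the window perpendicular to it, and then compare fits on the two halves. Other proposals cluster the nearby observations (Mukherjee and Qiu (2015), Basak *et al.* (to appear)). The aim of Qiu (2009) is an estimator with an explicit formula that keeps jumps and removes noise efficiently. His convergence rates hold away from the JLCs, and he leaves iteration and variable bandwidths for future work.

The best possible accuracy is known. For $C^2$ pieces and $C^2$ curves, the minimax mean integrated squared error (MISE) is of order $N^{-2/3}$ in random designs, and the same rate holds in the white noise model (Korostelev and Tsybakov (1993)). Wedgelets, curvelets and bandlets come within logarithmic factors of it (Donoho (1999), Candès and Donoho (2004), Dossal *et al.* (2011)). So does the discrete-angle method of Maleki *et al.* (2013), which tries about $N^{1/3}$ orientations at each point. All of these methods examine a polynomial number of orientations.

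Gradient-based smoothers avoid that search by estimating the orientation. Takeda *et al.* (2007) do so iteratively with elliptical kernels. Maleki *et al.* (2013) bound the risk when an oracle supplies an approximate orientation, and they evaluate their gradient-based version by simulation. Lower bounds have been proved for particular methods, including median filters, variable-bandwidth kernels and nonlocal means (Arias-Castro and Donoho (2009), Arias-Castro *et al.* (2012), Maleki *et al.* (2012)). These results leave two questions open. Can gradient steps replace the search over orientations? And how well can any smoother do with a given number of steps and kernels?

This paper answers both questions up to logarithmic factors, for Gaussian noise and the piecewise smooth surfaces of Section 2. We consider all procedures that obtain each fitted value from $k$ successive batches of sums of the raw data, with $B$ bits per batch. For a uniform random design and a fixed noise level, the unrestricted rate requires about $N^{1/(4^k-1)}$ bits, and this many suffice. A single gradient step thus reduces the cost from $N^{1/3}$ to $N^{1/15}$. With polylogarithmic cost, no fixed number of steps is enough. The procedure that attains the bound allows corners, crossings and vanishing jump magnitudes, the three kinds of singular point listed by Qiu (2009).

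Our procedure combines Qiu's gradient step with iterated steering (Takeda *et al.* (2007)), the moment formula for a straight edge (Ghosal and Mehrotra (1993)), and window selection in the manner of Lepski (1990) and Polzehl and Spokoiny (2003). The lower bound follows the pattern of round elimination (Miltersen *et al.* (1998)). Its use of entropy to control the effect of one summand was suggested by the entropy method for random walks (Benjamini *et al.* (2015)). Doubly logarithmic numbers of rounds also occur in adaptive sparse recovery (Indyk *et al.* (2011), Price and Woodruff (2013)). In our problem every step reuses the same noisy data through nonlinear summands. Propositions 4 and 5 deal with this difficulty.

Section 2 defines the class of smoothers and our procedure. Section 3 states the theorems, and Section 4 applies them to existing methods. The proofs are in Section 5, followed by some remarks in Section 6.

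## 2 Local Smoothers and the Steering Procedure

We observe

$$z_i=f(X_i)+\varepsilon_i,\qquad X_i=(x_i,y_i)\in[0,1]^2,\quad i=1,\dots,N, \tag{1}$$

where $N\ge16$ and the errors are i.i.d. $N(0,\sigma^2)$, independent of the design. The variance is known and satisfies $1\le\sigma^2\le N$. Put $v=\sigma^2/N$. In the *random design* the $X_i$ are i.i.d. uniform. In the *grid design* $N=n^2$ and the points are $(i/n,j/n)$, $1\le i,j\le n$.

Fix $L\ge4$. Let $\mathcal F$ consist of the functions $f:\mathbb R^2\to[-1,1]$ that vanish outside $[0,1]^2$ and admit nonempty sets $J\subset[0,1]^2$ and $S$, with $|S|\le L$, having the following properties.

**(F1)** $J$ is a union of at most $L$ arcs, each congruent to the graph of a 1-Lipschitz function on a compact interval.

**(F2)** Off $J$, the function $f$ is $C^2$, and its gradient and Hessian have norm at most $L$.

**(F3)** Near each $q\in J\setminus S$, the set $J$ is a $C^1$ curve with $q$ as an interior point. If $\nu$ is its unit normal at $q$, there are numbers $f_+$ and $f_-$ such that $|f(X)-f_\pm|\le L|X-q|$ whenever

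$$|X-q|\le \operatorname{dist}(q,S)/L\quad\text{and}\quad \pm\,\nu\cdot(X-q)>L|X-q|^2 .$$

Here $J$ holds the JLCs, including any jump at the border of the square, and $S$ holds their corners, ends and crossings. For large $L$, the class contains any surface with values in $[-1,1]$ that has bounded derivatives up to order two off finitely many $C^2$ arcs, provided the arcs meet each other and the border at nonzero angles. The jump $f_+-f_-$ may be arbitrarily small. The letters $c$ and $C$ denote positive constants depending only on $L$.

**Definition.** An estimator $\widehat f$ is a *$(k,B)$-smoother* if its value at each point $p$ has the form

$$T_j=\bigoplus_{i=1}^N\phi_{j,i}(z_i;T_1,\dots,T_{j-1}),\quad j=1,\dots,k,\qquad \widehat f(p)=\Psi(T_1,\dots,T_k). \tag{2}$$

Here $\oplus$ is a commutative and associative operation, with an identity, on a set $\mathbb M$ of at most $2^B$ elements. The measurable maps $\phi_{j,i}$ and $\Psi$ are arbitrary and may depend on $p$ and on the whole design.

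The main example is a vector of $m$ ordinary sums whose terms have $O(\log N)$ digits, for which $B=O(m\log N)$. Maxima and histograms are also allowed, as in the unordered aggregation studied by Feldman *et al.* (2010). Some limit on precision is unavoidable, since the digits of one real sum could store all the data.

We now describe our procedure at a point $p$. A *dyadic* number is an integer power of 2. Let $r$ be the smallest dyadic number with $r^3\ge v\log N$. If $r>1$, set $\widehat f=0$. Otherwise put $\omega_*=r$ for the random design and $\omega_*=\max(r,\sigma^{-2})$ for the grid design.

Let $E=E(\theta,a,b)$ be the ellipse centered at $p$ with semi-axes $a\ge b$ along $e_1=(\cos\theta,\sin\theta)$ and $e_2=(-\sin\theta,\cos\theta)$. The map

$$u(X)=\big(e_1\cdot(X-p)/a,\ e_2\cdot(X-p)/b\big)$$

sends $E$ onto the unit disc. Define

$$\widehat m(E)=\frac1{N\pi ab}\sum_{X_i\in E}z_i,\qquad \widehat G(E)=\frac1{N\pi ab}\sum_{X_i\in E}z_i\,u(X_i),\qquad s(E)=\Big(\frac{r^3}{ab}\Big)^{1/2}. \tag{3}$$

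The vector $4\widehat G$ estimates the slope, in the coordinates $u$, of the least squares plane on $E$. The number $s(E)$ is the noise scale. To obtain a finite $B$, we clip $z_i$ to $[-N,N]$ and round each summand to a multiple of $N^{-2}$. We write $2E$ for $E(\theta,2a,2b)$ and $D_a$ for the disc of radius $a$ about $p$.

The procedure uses an integer $M$ with $1\le M\le N$, and the constant $\kappa=\kappa(L)$ of Proposition 2. Ties are broken by a fixed rule. Start with the direction $\widehat\theta_0=0$ and the margin of error $\rho_0=2$.

*Directions for step $j\le k$.* Let $\omega_j$ be the smallest dyadic number that is at least $\min\{1,\max(\omega_*,\rho_{j-1}/M)\}$. Let $\Theta_j$ consist of the multiple of $\omega_j$ nearest to $\widehat\theta_{j-1}$ and the next $M$ multiples on each side.

*Step $j<k$.* Put $a_j=(r^3\omega_j)^{1/4}$. Among the ellipses $E(\theta,a_j,\omega_ja_j)$, $\theta\in\Theta_j$, keep the one with the largest $|\widehat G_2|$. For this ellipse, let $\widehat\theta_j\in[0,\pi)$ be the direction perpendicular to the fitted gradient $\omega_j\widehat G_1e_1+\widehat G_2e_2$, and put

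$$\rho_j=20\kappa a_j/|\widehat G_2|. \tag{4}$$

If $\widehat G_2=0$, put $\widehat\theta_j=0$ and $\rho_j=\infty$.

*Step $k$.* Let $\mathcal W$ consist of the ellipses with direction in $\Theta=\Theta_1\cup\dots\cup\Theta_k$ and dyadic semi-axes satisfying

$$a\le r,\qquad \omega_*\le b/a\le1,\qquad ab\ge r^3.$$

Call $E\in\mathcal W$ *flat* if $|\widehat G(2E)|\le\kappa s(E)$, and choose a flat window of largest area. If it is $D_r$, replace it by $D_a$, where $a$ is the largest dyadic number in $[r,\sqrt r]$ such that

$$|\widehat m(D_a)-\widehat m(D_{a'})|\le2\kappa s(D_{a'})\quad\text{for all dyadic }a'\in[r,a]. \tag{5}$$

The estimate $\widehat f(p)$ is $\widehat m$ of the chosen window, clipped to $[-1,1]$. It is 0 if no window is flat.

All the sums needed in step $k$ can be computed in one batch. There are $O(kM\log^2N)$ of them, so the procedure is a $(k,CkM\log^3N)$-smoother.

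The idea is that stretching an ellipse of aspect ratio $\omega$ into a disc magnifies small angles by $1/\omega$. The length $(r^3\omega)^{1/4}$ is the one at which the curvature of the JLC matches the noise. For a jump of order one, a step therefore turns an angular error $\rho$ into one of order $(r^3\rho/M)^{1/4}$.

## 3 Statistical Properties

Write

$$\beta_k=\tfrac23(1-4^{-k}),\qquad \delta(p)=\min\{1,\operatorname{dist}(p,J)\},\qquad \operatorname{MISE}=E\int_{[0,1]^2}(\widehat f-f)^2 .$$

The first theorem describes the procedure, both near the JLCs and globally.

**Theorem 1** Consider the random or the grid design, and put

$$\Delta=\max\{(r^3\omega_*)^{1/2},\ (r^3/M)^{\beta_k}\}.$$

Let $f\in\mathcal F$. For each $p\in[0,1]^2\setminus J$ with $\operatorname{dist}(p,S)\ge6Lr^{3/4}$, the procedure of Section 2 satisfies

$$|\widehat f(p)-f(p)|^2\le C\Big\{\frac{r^2}{\delta(p)}+\Big(\frac{\Delta}{\delta(p)}\Big)^{6/5}\Big\} \tag{6}$$

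with probability at least $1-CN^{-2}$. Moreover,

$$\operatorname{MISE}\le C(\Delta+r^2\log N). \tag{7}$$

Since $r^2\le\Delta$, blurring away from $S$ is confined to a band of width about $\Delta$, whatever the jump magnitude. The next theorem shows that no smoother of the form (2) does substantially better.

**Theorem 2** For every design in $[0,1]^2$, all $k\ge1$ and $B\ge1$, and every $(k,B)$-smoother,

$$\sup_{f\in\mathcal F}\operatorname{MISE}\ \ge\ \frac c{k^2}\Big(\frac{v}{B\log(eB/v)}\Big)^{\beta_k}. \tag{8}$$

In addition, every estimator has maximal MISE at least $cv^{2/3}$, and at least $cN^{-1/2}$ for the grid design.

The last sentence is classical (cf. Korostelev and Tsybakov (1993)), and we include its short proof. Let $\mathcal R(k,B)$ be the infimum of the maximal MISE over all $(k,B)$-smoothers. Our main result combines the two theorems.

**Theorem 3** There is a constant $C_0$, depending only on $L$, such that for all $k\ge1$ and $C_0\log^4N\le B\le N$,

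$$\frac{c}{\log^2N}\ \le\ \frac{\mathcal R(k,B)}{v^{2/3}+(v/B)^{\beta_k}+\chi N^{-1/2}}\ \le\ C\log^4N, \tag{9}$$

where $\chi=0$ for the random design and $\chi=1$ for the grid design.

**Corollary 1** Consider the random design with $\sigma$ fixed.

(i) For fixed $k$ and $B=N^{t}$ with $0<t\le1$, we have $\mathcal R(k,B)=N^{-2/3+o(1)}$ if and only if $t\ge1/(4^k-1)$.

(ii) For $B=\log^tN$ with fixed $t>4$, we have $\mathcal R(k_N,B)\le N^{-2/3}(\log N)^{O(1)}$ if and only if $4^{-k_N}\log N=O(\log\log N)$. Thus $(1+o(1))\log_4\log N$ steps are necessary and sufficient.

Both parts follow by comparing the terms in (9). A fixed $\sigma\in(0,1)$ changes only the constants. For the upper bound, run the procedure as if $\sigma=1$. For the lower bound, multiply the surfaces used in the proof by $\sigma$.

On the grid with $\sigma$ fixed, the term $N^{-1/2}$ dominates, and one step is enough up to logarithms. Further steps help there when the noise is heavy. Once $\sigma^2\ge N^{1/4}$, the two designs have the same rates.

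## 4 Some Comparisons

In this section the design is random and $\sigma$ is fixed. Tuning parameters are chosen in advance, and summands have $O(\log N)$ digits. Table 1 is computed from Theorem 3.

Table 1: Rates and costs, up to logarithmic factors.

| Steps $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Best MISE with polylogarithmic $B$ | $N^{-1/2}$ | $N^{-5/8}$ | $N^{-21/32}$ | $N^{-85/128}$ |
| $B$ needed for MISE $N^{-2/3}$ | $N^{1/3}$ | $N^{1/15}$ | $N^{1/63}$ | $N^{1/255}$ |

The quadrant estimator of Qiu (2004) is a one-step smoother. So is any rule for choosing among kernel fits on a preassigned list of windows. If the list has $N^{o(1)}$ members, the maximal MISE is at least $N^{-1/2-o(1)}$, however the choice is made. Coefficientwise thresholding in a frame is also a one-step smoother. To attain $N^{-2/3+o(1)}$, it must have points at which $N^{1/3-o(1)}$ of the frame elements are nonzero.

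The two half-disc estimators of Qiu (2009) are two-step smoothers with twelve sums. The bilateral filter of Tomasi and Manduchi (1998) also has two steps, the first of which reads one response. No change of kernels, bandwidths or selection criteria can bring these methods below $N^{-5/8-o(1)}$. Our procedure with $k=2$ and $M=1$ attains that exponent.

Theorem 2 does not cover the composite estimator of Qiu (2009), which smooths fitted values from neighboring points. Nor does it cover adaptive weights smoothing (Polzehl and Spokoiny (2000)) or methods that compare patches.

## 5 Technical Details

We first give five propositions. Propositions 1–3 concern the procedure, and Propositions 4 and 5 concern arbitrary smoothers.

For Propositions 1–3, assume $2r^{3/4}<1/L$. Otherwise Theorem 1 is trivial, because $|\widehat f-f|\le2$. Fix $f\in\mathcal F$ and $p\notin J$, and write $\delta=\delta(p)$. Let $\mathcal K$ be the family of ellipses that the procedure could use at $p$, allowing every direction that is a multiple of $r$ in $[-M-5,M+5]$. Then $|\mathcal K|\le CN^2$, and every member has $b/a\ge\omega_*$ and $s(E)\le1$.

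Call a member *short* if it has the shape used in a step $j<k$, the shape of a window in $\mathcal W$, or the shape of the double of such a window. A short ellipse satisfies $a\le2r^{3/4}$ and $a^5\le16r^3b$. Hence

$$a\le a^2/b\le4s(E). \tag{10}$$

Let $m(E)$ and $G(E)$ be the averages of $f$ and $fu$ over $E$.

**Proposition 1** With probability at least $1-CN^{-2}$, all $E\in\mathcal K$ satisfy

$$|\widehat m(E)-m(E)|+|\widehat G(E)-G(E)|\le Cs(E).$$

*Proof.* Clipping occurs with probability $O(N^{-2})$. Rounding changes each coordinate by at most $N^{-2}/(ab)\le s(E)$. We may therefore ignore both.

In the random design the statistics are unbiased, and the $l$-th absolute moment of a summand is at most $\pi ab\,l!\,(C\sigma)^l$. Bernstein's inequality bounds the error by $C\{s(E)+s(E)^2\}$, except with probability $CN^{-4}$.

In the grid design, $b^2\ge\omega_*r^3\ge1/N$, so $E$ contains $O(Nab)$ points. The Gaussian part of the error is thus at most $Cs(E)$, except with probability $CN^{-4}$. By (F1), only $O(na)$ grid cells meet $\partial E$ or $J\cap E$. On every other cell in $E$, the functions $f$ and $fu$ oscillate by $O(1/(nb))$. The Riemann sum error is therefore $O(1/(nb))$, and $s(E)^2\ge r^3\omega_*/b^2\ge(nb)^{-2}$.

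A union bound over $\mathcal K$ completes the proof. ∎

Let $q$ be a point of $J$ nearest to $p$. When $q\notin S$ and $\delta<1$, orient the normal in (F3) so that $p=q+\delta\nu$. Put $d=f_+-f_-$, so that $|d|\le2$, and let $\theta^*$ be the tangent direction at $q$. Angles between directions are measured modulo $\pi$.

Let $f^0$ equal $f_+$ on the side of the tangent line containing $p$, and $f_-$ on the other side. Define $m^0(E)$ and $G^0(E)$ from $f^0$ as above, and put

$$w(E)=|(a\,\nu\cdot e_1,\ b\,\nu\cdot e_2)|\ge b,\qquad \widetilde\nu=(a\,\nu\cdot e_1,\ b\,\nu\cdot e_2)/w(E).$$

In the coordinates $u$, the jump of $f^0$ is on the line $\widetilde\nu\cdot u=-\delta/w(E)$. Integration over the unit disc gives

$$G^0(E)=\frac{2d}{3\pi}\Big(1-\frac{\delta^2}{w(E)^2}\Big)_+^{3/2}\,\widetilde\nu . \tag{11}$$

Thus $|G^0|\le|d|/4$ always, and $|G^0|\ge|d|/8$ when $\delta\le w(E)/2$. If $w(E)\le\delta$, then $G^0=0$ and $m^0=f_+$.

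**Proposition 2** There is $\kappa=\kappa(L)\ge1$ such that, on the event of Proposition 1, the following hold for all $E\in\mathcal K$.

(a) If $a<\delta$, then $|\widehat m(E)-f(p)|\le\kappa s(E)$. If $E$ is also short, then $|\widehat G(E)|\le\kappa s(E)$.

(b) If $E$ is short, $a\ge\delta$ and $\operatorname{dist}(p,S)\ge3La$, then each of $|\widehat m(E)-m^0(E)|$, $|\widehat G(E)-G^0(E)|$ and $|f(p)-f_+|$ is at most $\kappa s(E)$.

*Proof.* In (a) the ellipse misses $J$. By (F2) and symmetry, $|m-f(p)|\le La^2$ and $|G|\le La$. For short ellipses, use (10). The remaining members of $\mathcal K$ are discs with $a\le\sqrt r$, and these have $a^2\le s(E)$.

In (b), the ellipse lies within $2a\le\operatorname{dist}(q,S)/L$ of $q$. By (F3), $|f-f^0|\le2La$ on $E$ outside the strip $|\nu\cdot(X-q)|\le4La^2$. The strip takes up a fraction at most $Ca^2/b$ of $E$, and $|f-f^0|\le2$ there. Also $\delta>L\delta^2$, so $|f(p)-f_+|\le La$. Now apply (10) and Proposition 1. ∎

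**Proposition 3** Suppose that $\delta\le2r$, $\operatorname{dist}(p,S)\ge6Lr^{3/4}$ and $d\ne0$. Put $\Lambda=(1280\kappa/|d|)^{4/3}$. On the event of Proposition 1, some direction in $\Theta$ is within

$$\Omega=\max\{2\delta/r,\ \Lambda\Delta^2/r^3\}$$

of $\theta^*$.

*Proof.* Put $\bar\omega_j=\max\{\omega_*,\ r^{-3}(r^3/M)^{2\beta_j}\}$. Since $\omega_*\ge r$, we have

$$\bar\omega_1\ge1/M,\qquad (r^3\bar\omega_j)^{1/4}/M\le\bar\omega_{j+1},\qquad \bar\omega_k=\Delta^2/r^3. \tag{12}$$

The ellipses of step $j<k$ have $a_j\ge r$ and noise scale $s_j=a_j/\omega_j=(r/\omega_j)^{3/4}$. Call this step *regular* if $\delta\le\omega_ja_j/2$ and $|d|\ge100\kappa s_j$. We claim that if all steps before $j$ are regular, then

$$\Theta_j\text{ has a direction within }\omega_j\text{ of }\theta^*,\qquad\text{and}\qquad\omega_j\le\Lambda\bar\omega_j. \tag{13}$$

By construction, the first assertion holds whenever $\widehat\theta_{j-1}$ is within $\rho_{j-1}$ of $\theta^*$. (When $\omega_j=1$, note that any three consecutive integers come within 1 of every direction.) As $\rho_0>\pi/2$ and $\Lambda\ge4$, (13) holds for $j=1$.

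Suppose that (13) holds for a regular step $j<k$. Proposition 2(b) applies to all its ellipses. For the direction given by (13), $|\widetilde\nu_2|\ge\cos(1)/\sqrt2>1/3$. By (11), that ellipse has $|\widehat G_2|\ge|d|/24-|d|/100\ge|d|/32$. The ellipse that is kept therefore satisfies

$$|\widehat G_2|\ge|d|/32,\qquad |G_2^0|\ge|d|/48,\qquad |G^0|\le12|G_2^0|.$$

The vector $\omega_jG_1^0e_1+G_2^0e_2$ is parallel to $\nu$. Hence the sine of the angle between $\widehat\theta_j$ and $\theta^*$ is at most

$$\frac{\omega_j|\widehat G_1G_2^0-\widehat G_2G_1^0|}{|\widehat G_2|\,|G_2^0|}\le\frac{\omega_j\kappa s_j|G^0|}{|\widehat G_2|\,|G_2^0|}\le\frac{12\kappa a_j}{|\widehat G_2|}.$$

The angle itself is at most $\pi/2$ times this bound, and so at most $\rho_j$. Moreover $\rho_j\le640\kappa a_j/|d|$, and (12) gives

$$\omega_{j+1}\le\max\{2\omega_*,\ \Lambda^{3/4}(r^3\Lambda\bar\omega_j)^{1/4}/M\}\le\Lambda\bar\omega_{j+1}.$$

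This proves the claim.

If steps $1,\dots,k-1$ are all regular, use (13) with $j=k$. Otherwise use it at the first irregular step $j$. There, either $\omega_j<2\delta/a_j\le2\delta/r$, or $\omega_j<(100\kappa/|d|)^{4/3}r\le\Lambda\bar\omega_k$. ∎

We turn to arbitrary smoothers. Write $\mathcal L$ for a law and $\|\cdot\|$ for total variation distance. Let $p_0$ and $p_1$ be the densities of $N(0,\sigma^2)$ and $N(1,\sigma^2)$, and put

$$\lambda=\int\min(p_0,p_1),\qquad p_*=\min(p_0,p_1)/\lambda .$$

The next proposition says that a sum with few bits reveals almost nothing about the observations in a randomly placed set. The means of the other observations may depend on that set.

**Proposition 4** Let $V$ be a finite ordered set. Let a random element $\zeta$ determine a subset $U\subset V$ and means $\mu_i\in\{0,1\}$, $i\in V$. Suppose that $\pi_i=P(i\in U)\le\eta$ for all $i$, and that given $\zeta$ the $z_i$ are independent with densities $p_{\mu_i}$. Let $\Sigma(z)=\bigoplus_{i\in V}\phi_i(z_i)$, where the $\phi_i$ are fixed maps into a commutative monoid with at most $e^{B'}$ elements. Obtain $\widetilde z$ from $z$ by replacing the coordinates in $U$ by independent draws from $p_*$. Then

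$$E\big\|\mathcal L(\Sigma(z)\mid\zeta,z_U)-\mathcal L(\Sigma(\widetilde z)\mid\zeta)\big\|\le(B'\eta)^{1/2}+\frac1\sigma\Big(B'\sum_i\pi_i^2\Big)^{1/2}. \tag{14}$$

*Proof.* Let $A\subset V$ contain each index independently with probability $\lambda$, and let the $z_i^*$ be i.i.d. with density $p_*$. Take $A$, $z^*$ and $\zeta$ independent. We may generate the data by setting $z_i=z_i^*$ for $i\in A$, and drawing $z_i$ from $(p_{\mu_i}-\lambda p_*)/(1-\lambda)$ for $i\notin A$.

For $D\subset V$, let $\Gamma_D$ be the law of $\Sigma_D^*=\bigoplus_{i\in D}\phi_i(z_i^*)$. Let $[z_D]$ be the point mass at $\bigoplus_{i\in D}\phi_i(z_i)$. Convolution of laws on the monoid is commutative and associative, and it does not increase total variation. If $\Gamma'$ is the law, given $(\zeta,A)$, of the sum over $V\setminus(A\cup U)$, then

$$\mathcal L(\Sigma(z)\mid\zeta,A,z_U)=\Gamma'*\Gamma_{A\setminus U}*[z_{A\cap U}]*[z_{U\setminus A}],\qquad \mathcal L(\Sigma(\widetilde z)\mid\zeta,A)=\Gamma'*\Gamma_{A\cup U}.$$

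The second law depends on $A$ only through $A\setminus U$, which is independent of $z_U$ given $\zeta$. By convexity, the left side of (14) is therefore at most the expected distance between these two laws.

To bound that distance, first replace $\Gamma_{A\setminus U}*[z_{A\cap U}]$ by $\Gamma_A$. Then replace the remaining point masses one at a time, keeping the same factor $\Gamma_A$ throughout. This gives the bound

$$\big\|\Gamma_{A\setminus U}*[z_{A\cap U}]-\Gamma_A\big\|+\sum_{i\in U\setminus A}D_i(A,z_i),\qquad D_i(A,z_i)=\big\|\Gamma_{A\setminus\{i\}}*[z_i]-\Gamma_{A\cup\{i\}}\big\|. \tag{15}$$

Fix $A$, and let $I$ denote mutual information. For $i\in A$, put $I_i=I(z_i^*;\Sigma_A^*\mid z_l^*,\ l\in A,\ l<i)$. The chain rule and the independence of the $z_i^*$ give

$$\sum_{i\in A}I_i\le B',\qquad I(z_D^*;\Sigma_A^*)\le\sum_{i\in D}I_i\quad(D\subset A). \tag{16}$$

Take $D=A\cap U$ and average over $U$, which is independent of $A$. The average information is at most $\eta B'$. By Pinsker's and Jensen's inequalities, the first term of (15) has mean at most $(B'\eta)^{1/2}$.

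For the second term, put $c_i=E\,D_i(A,z_i^*)^2$. The function $D_i$ does not depend on whether $i\in A$. Pinsker's inequality and (16), applied to singletons, therefore give

$$\lambda\sum_ic_i=E\sum_{i\in A}D_i(A,z_i^*)^2\le B'/2 .$$

For $\mu=0,1$ we also have

$$\int\frac{(p_\mu-\lambda p_*)^2}{p_*}=\lambda\int\frac{(p_\mu-p_{1-\mu})_+^2}{p_{1-\mu}}\le\lambda(e^{1/\sigma^2}-1)\le\frac{2\lambda}{\sigma^2}.$$

By the Cauchy–Schwarz inequality, index $i$ contributes at most $\pi_i(2\lambda c_i)^{1/2}/\sigma$ to the mean of the sum in (15). A second application of that inequality, over $i$, proves (14). ∎

**Proposition 5** Let $\xi=(\xi_0,\dots,\xi_k)$ be random, and write $\xi_{<j}=(\xi_0,\dots,\xi_{j-1})$. Let $\{1,\dots,N\}=V_0\supset V_1\supset\dots\supset V_k$, where $V_j$ is determined by $\xi_{<j}$. Given $\xi$, let the $z_i$ be independent with densities $p_{\mu_i}$, where $\mu_i=\mu_i(\xi)\in\{0,1\}$. Suppose that, for $j=1,\dots,k$, the means outside $V_j$ are determined by $\xi_{<j}$, and that

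$$\pi_{j,i}=P(i\in V_j\mid\xi_{<j-1})\le\eta\quad\text{for all }i.$$

Then, for any $T=(T_1,\dots,T_k)$ of the form (2), there is a law $Q_k$, determined by $\xi_{<k}$, such that

$$E\|\mathcal L(T\mid\xi)-Q_k\|\le\sum_{j=1}^k\Big\{(kB\eta)^{1/2}+\frac1\sigma\Big(kB\,E\sum_i\pi_{j,i}^2\Big)^{1/2}\Big\}. \tag{17}$$

*Proof.* Let $K_j=\mathcal L(T_1,\dots,T_j\mid\xi,z_{V_j})$. We construct laws $Q_j$, determined by $\xi_{<j}$, such that $E\|K_j-Q_j\|$ is at most the sum of the first $j$ terms in (17). The case $j=0$ is trivial. The case $j=k$ implies (17) by convexity.

For the induction step, condition on $\xi_{<j-1}$. This fixes $V=V_{j-1}$, the law $Q_{j-1}$, and the law of the observations outside $V$. Those observations are now independent of $(\xi,z_V)$. For each possible history $t\in\mathbb M^{j-1}$, define

$$\Sigma_t=\bigoplus_{i\in V}\big(\phi_{1,i}(z_i),\ \phi_{2,i}(z_i;t_1),\ \dots,\ \phi_{j,i}(z_i;t)\big)\in\mathbb M^j .$$

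Let $\Sigma_t'$ be the same sum over $i\notin V$. The event $(T_1,\dots,T_j)=(t,t')$ is exactly the event $\Sigma_t\oplus\Sigma_t'=(t,t')$. Put

$$\Pi(t,t';\omega)=P\{\omega\oplus\Sigma_t'=(t,t')\},\qquad H(t'\mid t,\omega)=\Pi(t,t';\omega)\Big/\sum_{t''}\Pi(t,t'';\omega),$$

for $\omega\in\mathbb M^j$, taking any law for $H$ when the denominator vanishes. Then

$$P\{(T_1,\dots,T_j)=(t,t')\mid\xi,z_V\}=\Pi(t,t';\Sigma_t)=K_{j-1}(t)\,H(t'\mid t,\Sigma_t). \tag{18}$$

Let $R_t$ be the law of $\Sigma_t$, given $\xi$, after the observations in $V_j$ are replaced by draws from $p_*$. It is determined by $\xi_{<j}$. Define

$$Q_j(t,t')=Q_{j-1}(t)\sum_\omega H(t'\mid t,\omega)R_t(\omega).$$

Replacing $K_{j-1}$ by $Q_{j-1}$ in (18) changes that law by exactly $\|K_{j-1}-Q_{j-1}\|$. Averaging (18) given $(\xi,z_{V_j})$ yields $K_j$. Hence, still conditionally on $\xi_{<j-1}$,

$$E\|K_j-Q_j\|\le E\|K_{j-1}-Q_{j-1}\|+\sum_tQ_{j-1}(t)\,E\big\|\mathcal L(\Sigma_t\mid\xi,z_{V_j})-R_t\big\|.$$

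For each fixed $t$, the summands of $\Sigma_t$ are fixed maps. So Proposition 4 applies with $\zeta=\xi$, $U=V_j$ and $B'=kB$. Averaging over $\xi_{<j-1}$ and using Jensen's inequality completes the induction. ∎

**Proof of Theorem 1.** We work on the event of Proposition 1.

Suppose first that $\delta>2r$. By Proposition 2(a), the disc $D_r$ is flat, and so it is chosen. Let $a^*$ be the largest dyadic number with $a^*<\delta$ and $a^*\le\sqrt r$. Proposition 2(a) shows that $a^*$ satisfies (5), so the final radius is at least $a^*$. Therefore

$$|\widehat f(p)-f(p)|^2\le9\kappa^2r^3/(a^*)^2\le Cr^2/\delta. \tag{19}$$

Now suppose that $\delta\le2r$ and $\operatorname{dist}(p,S)\ge6Lr$. We show that every flat $E\in\mathcal W$ has

$$|\widehat m(E)-f(p)|\le14\kappa s(E).$$

If $a<\delta$, this follows from Proposition 2(a). If $a\ge\delta$ and $w(E)\le\delta$, it follows from Proposition 2(b), since then $m^0=f_+$. In the remaining case $\delta<w(2E)/2$, and (11) and flatness give $|d|/8\le|G^0(2E)|\le\frac32\kappa s(E)$. Thus $|m^0(E)-f_+|\le|d|\le12\kappa s(E)$, and Proposition 2(b) again gives the bound.

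The chosen flat window has the smallest noise scale, and the enlargement (5) moves the estimate by at most $2\kappa s(D_r)$. Hence

$$|\widehat f(p)-f(p)|\le16\kappa s(E)\quad\text{for every flat }E\in\mathcal W. \tag{20}$$

By Proposition 2, a window $E\in\mathcal W$ is flat whenever $|G^0(2E)|\le s(E)/2$. We exhibit two kinds of flat window.

First, the discs in $\mathcal W$ have noise scales $\sqrt r,2\sqrt r,4\sqrt r,\dots$, the last of which exceeds $1/2$. Those with $s\ge|d|/2$ are flat. Thus

$$|\widehat f(p)-f(p)|^2\le C(d^2+r)\le C(d^2+r^2/\delta), \tag{21}$$

the bound being trivial when $|d|>1$.

Second, let $\omega\in[\omega_*,1]$ be dyadic with $\omega\ge\delta/(2r)$. Suppose that $\omega=1$, or that some $\theta\in\Theta$ is within $\omega$ of $\theta^*$. Let $b$ be the largest dyadic number not exceeding $\delta/4$, and take $E=E(\theta,b/\omega,b)$, with any $\theta\in\Theta$ if $\omega=1$. Then $a\le r$ and $w(2E)\le4b\le\delta$, so $G^0(2E)=0$. Either $E$ is a flat member of $\mathcal W$, or $s(E)>1$. In both cases,

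$$|\widehat f(p)-f(p)|^2\le Cs(E)^2\le Cr^3\omega/\delta^2. \tag{22}$$

Assume now that $\operatorname{dist}(p,S)\ge6Lr^{3/4}$. If $d=0$, then (21) gives (6). Otherwise Proposition 3 allows us to take for $\omega$ the smallest dyadic number that is at least $\min(1,\Omega)$. Then (21) and (22) bound the squared error by

$$C\big[r^2/\delta+\min\{d^2,\ |d|^{-4/3}(\Delta/\delta)^2\}\big].$$

The minimum is at most the geometric mean of its two arguments with weights $2/5$ and $3/5$, and this mean equals $(\Delta/\delta)^{6/5}$. Together with (19), this proves (6).

It remains to integrate. By (F1), the set $\{p\in[0,1]^2:\delta(p)\le t\}$ has area at most $Ct$. Its part within distance $R$ of $S$ has area at most $CtR$. The squared error never exceeds 4. Consequently:

- the points covered by (6) contribute $C(\Delta+r^2\log N)$;
- the points with $6Lr\le\operatorname{dist}(p,S)<6Lr^{3/4}$ have squared error at most $C(r^2/\delta+r^3/\delta^2)$, by (19) and by (22) with $\omega=1$, and they contribute $C(r^2\log N+r^{3/4}r^{3/2})$;
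- the points within $6Lr$ of $S$ contribute $Cr^2$;
- the exceptional events contribute $CN^{-2}$.

This proves (7). ∎

**Proof of Theorem 2.** We use the surfaces

$$f_g(x,y)=1\{0\le x\le1,\ 0\le y\le g(x)\},\qquad \tfrac14\le g\le\tfrac34,\quad |g'|\le1,\quad|g''|\le1 .$$

Take $J$ to be the boundary of the support and $S$ its four corners. For $q\in J\setminus S$, the disc of radius $\operatorname{dist}(q,S)/4$ about $q$ meets only one of the four sides. Taylor's formula then gives (F3), so $f_g\in\mathcal F$.

We condition on the design and use priors that do not depend on it. Two standard facts are needed.

- If $f(p)$ is 0 or 1 with equal probabilities, and the available information has laws $P_0$ and $P_1$ in the two cases, then the Bayes squared error is at least $(1-\|P_0-P_1\|)/4$.
- Changing $l$ of the means in (1) by one changes the law of the data by at most $\sqrt l/(2\sigma)$.

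Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-3/2,3/2)$. Let $Y$ be uniform on $[1/3,2/3]$. We write the integral over the first coordinate of $p=(x_0,y_0)$ as an expectation over a uniform $x_0$.

*Unrestricted estimators.* Let $h=v^{1/3}$ and $g(x)=Y+\gamma h^2\sum_m\xi_m\psi(x/h-m)$, with independent random signs $\xi_m$ and a small absolute constant $\gamma\le1/24$. Consider the sign whose index is nearest to $x_0/h$. It determines $f(x_0,y_0)$ for $y_0$ in an interval of length $2\gamma h^2$. Averaged over $Y$ and $x_0$, it affects at most $N\cdot6\gamma h^2\cdot4h\le\sigma^2$ means. The two facts give a Bayes risk of at least $\gamma h^2/4=cv^{2/3}$.

For the grid, two constant functions $g$ that differ by $1/(2n)$ and lie between the same two rows give identical data. This yields the bound $c/n$.

*The prior for (8).* Put

$$\tau=\frac{c_2\,v}{B\log(eB/v)},\qquad h_j=\tau^{(1-4^{-j})/3},\qquad \gamma=\frac{c_1}{k^2},\qquad \eta=\frac1{1000k^3B},$$

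where $c_1,c_2<1$ are small absolute constants. It suffices to prove the bound $c\gamma h_k^2=c\gamma\tau^{\beta_k}$.

If $\tau^{4^{-k}}>1/4$, then $\tau^{\beta_k}\le3v^{2/3}$, and the unrestricted bound applies. So assume $\tau^{4^{-k}}\le1/4$. Then

$$h_j/h_{j-1}=\tau^{4^{-j}}\le\tfrac14,\qquad h_j^4=\tau h_{j-1}\quad(1\le j\le k),\qquad k^2\le\log(1/\tau). \tag{23}$$

Define

$$g(x)=Y+\gamma\sum_{j=0}^{k-1}h_j^2\sum_m\{\alpha_{jm}+\xi_{jm}(x/h_j-m)\}\psi(x/h_j-m)+\gamma h_k^2\sum_m\xi_{km}\psi(x/h_k-m).$$

All coefficients are independent. The $\alpha_{jm}$ are uniform on $[-k,k]$, the $\xi_{jm}$ with $j<k$ are uniform on $[-1,1]$, and the $\xi_{km}$ are random signs. Each level has $C^2$ norm $O(k\gamma)$, so $f_g\in\mathcal F$ when $c_1$ is small.

Given $x_0$, let $m_j$ be the integer nearest to $x_0/h_j$. Put $\xi_j=\xi_{jm_j}$ and $\psi_j(x)=\psi(x/h_j-m_j)$. Then $\psi_j(x)=1$ for $|x-x_0|\le h_j/2$, and $\psi_j(x)=0$ for $|x-x_0|\ge2h_j$. For $j<k$, put $\alpha_j'=\alpha_{jm_j}+\xi_j(x_0/h_j-m_j)$.

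Let $\mathcal N$ consist of $x_0$, $Y$, the $\alpha_j'$, and all coefficients with $m\ne m_j$. There is a function $g_0$, determined by $\mathcal N$, such that

$$g=g_k+\xi_k\gamma h_k^2\psi_k,\qquad g_j(x)=g_0(x)+\sum_{l<j}\xi_l\gamma h_l(x-x_0)\psi_l(x)\quad(j\le k). \tag{24}$$

The event $\mathcal E=\{|\alpha_j'|\le k-\frac12\text{ for all }j<k\}$ has probability $(1-\frac1{2k})^k\ge\frac12$. On $\mathcal E$, conditionally on $\mathcal N$, the variables $\xi_0,\dots,\xi_k$ are independent with their original laws. Indeed, $(\alpha_j',\xi_j)$ is uniform on a parallelogram that contains $[-k+\frac12,k-\frac12]\times[-1,1]$.

By (24), $g_k(x_0)=g_0(x_0)$. Hence

$$f(x_0,y_0)=1\{\xi_k=1\}\quad\text{whenever}\quad|y_0-g_0(x_0)|<\gamma h_k^2. \tag{25}$$

*The hidden sets.* For $1\le j\le k$, put $\ell_j=h_j^2/h_{j-1}=\tau/h_j^2$ and

$$U_j=\{i:|x_i-x_0|\le2h_j,\ |y_i-g_j(x_i)|\le3\gamma h_j^2\},\qquad V_j=\{i\in U_j:|x_i-x_0|>3\ell_j/\eta\}.$$

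The term of level $l$ in (24) is at most $2\gamma h_l^2$ in absolute value and vanishes for $|x-x_0|\ge2h_l$. By (23), the sets $U_j$ therefore decrease, and $f(X_i)=1\{y_i\le g_j(x_i)\}$ for $i\notin U_j$. The sets $V_j$ also decrease, because $\ell_j$ increases. Both $U_j$ and $V_j$ are determined by $(\mathcal N,\xi_{<j})$.

Let $W=\bigcup_j(U_j\setminus V_j)$, and consider the modified means

$$\mu_i=f(X_i)\,1\{i\notin W\}.$$

Outside $V_j$ these means are determined by $(\mathcal N,\xi_{<j})$. For if $i\in U_j\setminus V_j$, then $\mu_i=0$. If $i\notin U_j$, then $f(X_i)$ is determined by $g_j$, and membership in $W$ is decided by the levels below $j$.

If $|x_i-x_0|\le2h_j$, then $\psi_{j-1}(x_i)=1$. On $\mathcal E$, given $(\mathcal N,\xi_{<j-1})$, the value $g_j(x_i)$ is then uniform on an interval of length $2\gamma h_{j-1}|x_i-x_0|$. Hence, on $\mathcal E$,

$$\pi_{j,i}=P(i\in V_j\mid\mathcal N,\xi_{<j-1})\le\min\Big\{\eta,\ \frac{3\ell_j}{|x_i-x_0|}\Big\}. \tag{26}$$

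Proposition 5 thus applies to the modified means, conditionally on $\mathcal N$.

*Averaging.* Given $x_0$ and all the coefficients, the uniform shift $Y$ puts $i$ in $U_j$ with probability at most $18\gamma h_j^2\,1\{|x_i-x_0|\le2h_j\}$. Integrate over $x_0$, and use $h_j^2\ell_j=\tau$ and $h_j/\ell_j=\tau^{-4^{-j}}$. This gives

$$E|W|\le108\,k\gamma N\tau/\eta, \tag{27}$$

$$E\Big[1_{\mathcal E}\sum_i\pi_{j,i}^2\Big]\le E\sum_{i\in V_j}\frac{3\ell_j}{|x_i-x_0|}\le108\,\gamma N\tau\,4^{-j}\log(1/\tau). \tag{28}$$

Let $\Xi(\mathcal N)$ be the sum of the right side of (17) and $\{E(|W|\mid\mathcal N)\}^{1/2}/(2\sigma)$, with expectations taken given $\mathcal N$. It does not depend on $y_0$. By (23), (27), (28) and Jensen's inequality,

$$E[1_{\mathcal E}\,\Xi]\le1000^{-1/2}+C\{B\tau\log(1/\tau)/v\}^{1/2}.$$

Since $B\tau\log(1/\tau)/v\le c_2\{2+\log(1/c_2)\}$, the right side is at most $1/8$ when $c_2$ is small.

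Fix $\mathcal N$ in $\mathcal E$ and $y_0$ as in (25), and let $T$ be the sums computed at $(x_0,y_0)$ from the true data. By Proposition 5 and the second standard fact, $\mathcal L(T\mid\mathcal N,\xi)$ is on average within $\Xi$ of a law that does not depend on $\xi_k$. The laws of $T$ under $\xi_k=1$ and $\xi_k=-1$ are therefore within $2\Xi$ of each other.

By (25) and the first standard fact, the Bayes squared error at $(x_0,y_0)$ is at least $(1-2\Xi)/4$. Integrating over the interval in (25), and then over $\mathcal N$, bounds the Bayes MISE below by

$$\tfrac12\gamma h_k^2\,E[1_{\mathcal E}(1-2\Xi)]\ge\gamma h_k^2/8 .$$

This proves (8). ∎

**Proof of Theorem 3.** For the upper bound, run the procedure with $k'=\min\{k,\lceil\log_4\log N\rceil\}$ steps and $M=\lfloor B/(C_0\log^4N)\rfloor$. For large $C_0$, it is a $(k,B)$-smoother. We have

$$r^3\le8v\log N,\qquad r^3/M\le C(v/B)\log^5N,\qquad (r^3\omega_*)^{1/2}\le r^2+C\chi(N^{-1}\log N)^{1/2}.$$

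Since $v/B\ge N^{-2}$, also $(v/B)^{\beta_{k'}}\le e^{4/3}(v/B)^{\beta_k}$. Now (7) gives the upper bound.

For the lower bound, first suppose that $4^k\le\log(eB/v)$. As $\log(eB/v)\le3\log N$, the right side of (8) is then at least $c(v/B)^{\beta_k}/\log^2N$. If instead $4^k>\log(eB/v)$, then $(v/B)^{\beta_k}\le2v^{2/3}$. In either case, the last sentence of Theorem 2 supplies the remaining terms. ∎

## 6 Concluding Remarks

For the surfaces and noise considered here, we have determined up to logarithmic factors how the risk of a local smoother depends on its number of steps and its number of sums. Repeating the gradient step of Qiu (2009) in windows of shrinking aspect ratio is optimal in this sense for every number of steps. Each step divides by four the gap between the attainable exponent and $2/3$.

Several questions remain. The logarithmic factors in (9) do not match. The procedure uses $\sigma$ and $L$, its constants are conservative, and we have not studied its finite-sample behavior. Smoother JLCs would call for curved windows, and higher dimensions would need a separate analysis. A lower bound for procedures that pass fitted values between points would require a different measure of cost.

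## References

Arias-Castro, E., and Donoho, D.L. (2009), "Does median filtering truly preserve edges better than linear filtering?" *The Annals of Statistics*, **37**, 1172–1206.

Arias-Castro, E., Salmon, J., and Willett, R. (2012), "Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods," *SIAM Journal on Imaging Sciences*, **5**, 944–992.

Basak, S., Roy, A., and Mukherjee, P.S. (to appear), "Estimation of piecewise continuous regression function in finite dimension using oblique-axis regression tree with applications in image denoising," *Statistica Sinica*, doi:10.5705/ss.202025.0120.

Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. (2015), "Disorder, entropy and harmonic functions," *The Annals of Probability*, **43**, 2332–2373.

Candès, E.J., and Donoho, D.L. (2004), "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Communications on Pure and Applied Mathematics*, **57**, 219–266.

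Donoho, D.L. (1999), "Wedgelets: nearly minimax estimation of edges," *The Annals of Statistics*, **27**, 859–897.

Dossal, C., Le Pennec, E., and Mallat, S. (2011), "Bandlet image estimation with model selection," *Signal Processing*, **91**, 2743–2753.

Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. (2010), "On distributing symmetric streaming computations," *ACM Transactions on Algorithms*, **6**, Article 66.

Ghosal, S., and Mehrotra, R. (1993), "Orthogonal moment operators for subpixel edge detection," *Pattern Recognition*, **26**, 295–306.

Gijbels, I., Lambert, A., and Qiu, P. (2006), "Edge-preserving image denoising and estimation of discontinuous surfaces," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **28**, 1075–1087.

Indyk, P., Price, E., and Woodruff, D.P. (2011), "On the power of adaptivity in sparse recovery," *Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science*.

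Korostelev, A.P., and Tsybakov, A.B. (1993), *Minimax Theory of Image Reconstruction*, New York: Springer-Verlag.

Lepski, O.V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, **35**, 454–466.

Maleki, A., Narayan, M., and Baraniuk, R.G. (2012), "Suboptimality of nonlocal means for images with sharp edges," *Applied and Computational Harmonic Analysis*, **33**, 370–387.

Maleki, A., Narayan, M., and Baraniuk, R.G. (2013), "Anisotropic nonlocal means denoising," *Applied and Computational Harmonic Analysis*, **35**, 452–482.

Miltersen, P.B., Nisan, N., Safra, S., and Wigderson, A. (1998), "On data structures and asymmetric communication complexity," *Journal of Computer and System Sciences*, **57**, 37–49.

Mukherjee, P.S., and Qiu, P. (2015), "Image denoising by a local clustering framework," *Journal of Computational and Graphical Statistics*, **24**, 254–273.

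Polzehl, J., and Spokoiny, V.G. (2000), "Adaptive weights smoothing with applications to image restoration," *Journal of the Royal Statistical Society - B*, **62**, 335–354.

Polzehl, J., and Spokoiny, V.G. (2003), "Image denoising: pointwise adaptive approach," *The Annals of Statistics*, **31**, 30–57.

Price, E., and Woodruff, D.P. (2013), "Lower bounds for adaptive sparse recovery," *Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms*.

Qiu, P. (2004), "The local piecewisely linear kernel smoothing procedure for fitting jump regression surfaces," *Technometrics*, **46**, 87–98.

Qiu, P. (2009), "Jump-preserving surface reconstruction from noisy data," *Annals of the Institute of Statistical Mathematics*, **61**, 715–751.

Takeda, H., Farsiu, S., and Milanfar, P. (2007), "Kernel regression for image processing and reconstruction," *IEEE Transactions on Image Processing*, **16**, 349–366.

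Tomasi, C., and Manduchi, R. (1998), "Bilateral filtering for gray and color images," *Proceedings of the 1998 IEEE International Conference on Computer Vision*, 839–846.
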